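\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\bad}{\mathcal{B}}
\newcommand{\lnorm}[1]{\|#1\|_{\diamond}}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\Soft}{Soft}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ramp}{ramp}
\DeclareMathOperator{\supp}{supp}

\title{Decoding Sparse Superpositions at the Optimal Dimension\\
with Doubly Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how deep a ReLU network of polynomial size must be to read every
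$k$-sparse combination of $m$ features from a linear embedding. Linear readout
needs dimension about $k^2$. Unrolled iterative algorithms reach the compressed
sensing dimension $O(k\log(em/k))$, using order $\log k$ layers. We construct
an embedding of that dimension for which $O(\log\log k)$ layers suffice. The
network has polynomially bounded weights and satisfies the usual
$\ell_2/\ell_1$ guarantee under adversarial noise, and its depth does not
depend on the target accuracy. With $O(L)$ layers, dimension
$O(k^{1+1/(2^L-1)}\log m)$ suffices. In the noiseless case, constant depth is
enough for nonnegative features if weights may have polynomially many bits,
and two hidden layers recover Boolean features exactly from dimension $k$.
\end{abstract}

\section{Introduction}

Neural networks appear to represent many more features than they have neurons,
by giving each feature a direction and activating few features at a time
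\cite{elhage}. This is called superposition. The standard model for it is
\begin{align}\label{eq:model}
y=Az+\zeta ,
\end{align}
where $z\in\R^m$ holds the feature values, the columns of $A\in\R^{d\times m}$
are the feature directions, and $\zeta$ is noise. The vector $z$ has at most
$k$ nonzero entries, or is close to such a vector.

The dimension $d$ that is needed depends on how $y$ is read. An unrestricted
decoder needs only $d=O(k\log(em/k))$ \cite{crt,fr}. Garg, Kleinberg and Peng
\cite{gkp} showed that linear decoders need far more. To read every $k$-sparse
$z\in[-1,1]^m$ within a fixed error in each coordinate, dimension
$O(k^2\log m)$ suffices, and $\Omega(\frac{k^2}{\log k}\log\frac mk)$ is
necessary when $m$ is large enough relative to $k$. In this paper we ask how
many layers a network of polynomial size needs in order to close this gap.

\subsection{Motivations}

\noindent{\bfseries Why depth at polynomial size?}
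Each layer that a network spends reading a feature is unavailable for computing
with it. With unrestricted width, two hidden layers suffice for sparse recovery
\cite{bhk}, but that result gives no polynomial bound on the size. The known
decoders of polynomial size at dimension $O(k\log(em/k))$ reduce either the
error or the number of unresolved features by a constant factor per round.
They therefore use order $\log k$ rounds before every coordinate is accurate.
To our knowledge, it was open whether this logarithmic depth is necessary.

\medskip\noindent{\bfseries Why all sparse inputs?}
If $z$ is fixed independently of a random embedding, one round of medians
suffices \cite{ccf}, and linear readout also has high-probability guarantees
\cite{vompa}. A trained network, however, uses one embedding for all of its
inputs. As in \cite{gkp}, we choose the embedding freely and require it to work
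for every $z$.

\subsection{Related Works}

\noindent{\bfseries Decoding by networks.}
The lower bound of \cite{gkp} extends to a linear map followed by a bias and an
activation. It does not cover further nonlinear computation, as the survey
\cite{shi} points out; see \cite{barin} for experiments comparing probes with
iterative inference. Unrolled thresholding algorithms \cite{gl,clwy} are
analyzed through linear convergence. Under restricted isometry, iterative hard
thresholding reaches relative error $\varepsilon$ in $O(\log(1/\varepsilon))$
rounds \cite{bd}, which gives $O(\log k)$ rounds for constant error per
feature. Bamberger, Heckel and Krahmer \cite{bhk} proved that scale-invariant
sparse recovery is impossible with one hidden layer and possible with two, at
unrestricted width. The papers \cite{gkp,bhk} are the closest to ours.

\medskip\noindent{\bfseries Sketching and pathwise thresholding.}
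Our building block is the CountSketch \cite{ccf}. Median decoders that work for
all inputs, and sequences of sketches for decreasing sparsity levels, are
developed in \cite{gstv,indyk,bir,ps}. Their analyses use logarithmically many
rounds. Much faster schedules of sparsity levels appear in the construction of
Euclidean sections \cite{glr}, in recovery from adaptive measurements
\cite{ipw}, and in sketches with quadratically many rows \cite{ln}. Parallel
peeling takes $O(\log\log k)$ rounds on random instances \cite{jmt}. Our
embedding is nonadaptive, has the optimal number of rows, and handles
worst-case inputs and noise. The last phase of our decoder uses the argument
behind pathwise shrinkage thresholding \cite{xz,wlz,yywz}: after a warm start,
keep all iterates sparse, so that restricted eigenvalue bounds give a
contraction.

\medskip\noindent{\bfseries Algebraic decoding.}
Recovering a set from its power sums by Newton's identities is classical; see
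\cite{eg}. Evaluating these identities in constant depth, through a truncated
exponential and interpolation, is a technique from arithmetic circuit
complexity \cite{aw}. We use it for Boolean features. For nonnegative features
we combine two-stage group testing \cite{dgv} with threshold circuits for
arithmetic \cite{hab}.

\subsection{Our Contribution}

We show that logarithmic depth is not necessary. First, for real features of
arbitrary sign, we reduce the depth at the optimal dimension from $O(\log k)$
to $O(\log\log k)$, while keeping the stability guarantee of $\ell_1$
minimization. Second, we give a trade-off in which the exponent of $k$ in the
dimension approaches $1$ exponentially fast in the depth. Third, we give
constant-depth decoders for Boolean and for nonnegative features. All networks
in the table have polynomial size, with an absolute exponent.

\begin{center}
\begin{tabular}{|l|l|l|l|l|}\hline
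 & Features & Dimension & Hidden layers & Weights\\\hline
Linear readout \cite{gkp} & real & $\widetilde\Theta(k^2)$ & $0$ & any\\
Unrolling \cite{bd} & real & $O(k\log(em/k))$ & $O(\log k)$ & polynomial\\\hline
Theorem \ref{thm:main} & real & $O(k\log(em/k))$ & $O(\log\log k)$ & polynomial\\
Theorem \ref{thm:trade} & real & $O(k^{1+1/(2^L-1)}\log m)$ & $7L+1$ & polynomial\\
Theorem \ref{thm:bool} & Boolean & $k$ & $2$ & polynomial\\
Theorem \ref{thm:nonneg} & nonnegative & $O(k\log(em/k))$ & $O(1)$ & exponential\\\hline
\end{tabular}
\end{center}
We do not determine whether constant depth is possible for signed features.

\medskip\noindent\textbf{Notations}:
The letter $C$ denotes an absolute constant that may change between
occurrences, and $a\lesssim b$ means $a\le Cb$. For $v\in\R^m$, let
$v^*_1\ge v^*_2\ge\cdots$ be the magnitudes of its entries, with $v^*_j=0$ for
$j>m$. Let $v_{-s}$ be $v$ with $s$ entries of largest magnitude set to zero.
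We write $u_+=\max(u,0)$ and define, entrywise,
\[
\ramp(u)=u_+-(u-1)_+,\qquad \Soft_\lambda(u)=(u-\lambda)_+-(-u-\lambda)_+ .
\]
The noise level of an instance of \eqref{eq:model} is
\[
\eta=\eta(z,\zeta)=\frac{\|z_{-k}\|_1}{\sqrt k}+\|\zeta\|_2 .
\]

\section{Embedding Features with Stacked Sketches}\label{sec:embed}

\begin{definition}[Decoders]
A network is a composition of affine maps and the entrywise map
$u\mapsto u_+$. Its depth is the number of hidden layers, and its size is the
number of hidden units. Bounds on weights also apply to biases.
\end{definition}

The embedding consists of several sketches, each of which converts the current
residual into a much sparser one. We measure what remains of the residual in
the $\ell_1$ norm and in the Lorentz norm
\[
\lnorm{v}=\sum_{j\ge1}\big(\sqrt j-\sqrt{j-1}\big)v^*_j
=\sum_{\ell\ge1}\sqrt\ell\,(v^*_\ell-v^*_{\ell+1}).
\]

\subsection{Reduction to a Sparser Residual}

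Fix an integer $1\le s\le m$ and a real number $0<\rho\le s$. Put
$\Lambda_s=\log(em/s)$ and $B=2^{17}s$, and let $D$ be the smallest odd integer
with $D\ge100(s/\rho)\Lambda_s$. Given maps $\pi_q:[m]\to[B]$ and signs
$\xi_{q,i}\in\{\pm1\}$ for $q\in[D]$, define a matrix $S$ and an estimator
$\Med$ by
\[
(Sv)_{q,b}=\sum_{i:\,\pi_q(i)=b}\xi_{q,i}v_i,\qquad
\Med(u)_i=\operatorname*{median}_{q\in[D]}\ \xi_{q,i}\,u_{q,\pi_q(i)} .
\]
The matrix $S$ has $BD\lesssim(s^2/\rho)\Lambda_s$ rows. We say that the index
$i$ \emph{touches} the $D$ rows $(q,\pi_q(i))$.

\begin{lemma}[Existence of sketches]\label{lm:sketch}
The maps and signs can be chosen so that the following hold.
\begin{itemize}
\item[(P1)] For every $I\subseteq[m]$ with $|I|=s$, fewer than $\rho$ indices
$i\in[m]$ satisfy $\pi_q(i)\in\pi_q(I\setminus\{i\})$ for more than $D/4$
values of $q$.
\item[(P2)] Every $J\subseteq[m]$ with $\rho\le|J|\le s$ touches at least
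$\frac78D|J|$ distinct rows.
\item[(P3)] For every integer $j\in[\rho,s]$, every set $Q$ of
$\lceil jD/8\rceil$ rows, and every $g\in\R^m$,
\[
\frac{\|(Sg)_Q\|_1}{|Q|}\le\psi_j(g):=
2\sqrt{\frac\rho j}\,\frac{\|g\|_1}{s}
+18\log\frac{es}{j}\,\Big(\|g\|_\infty+\frac{\lnorm g}{\sqrt s}\Big).
\]
\end{itemize}
\end{lemma}

We call such a matrix an \emph{$(s,\rho)$-sketch}. If $v$ is $s$-sparse, then
(P1) implies that $\Med(Sv)$ agrees with $v$ on all but fewer than $\rho$
coordinates. A sketch with about $K\log m$ rows thus reduces the sparsity of
the residual from $s$ to $s^2/K$. In other words, it squares the ratio $s/K$.
The next lemma is the corresponding statement with noise.

\begin{lemma}[Accuracy of the medians]\label{lm:median}
Let $S$ be an $(s,\rho)$-sketch. Let $v\in\R^m$, $g=v_{-s}$ and $v^\circ=v-g$.
Suppose that $\|\mu-\Med(Sv+\sqrt Df)\|_\infty\le\delta$. Then there is a set
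$\bad$ with $|\bad|<\rho$ such that, for each integer $j\in[\rho,s]$, fewer
than $j$ indices $i\notin\bad$ satisfy
\[
|\mu_i-v^\circ_i|>\tau_j:=\psi_j(g)+\frac{3\|f\|_2}{\sqrt j}+\delta .
\]
\end{lemma}

\subsection{Thresholding and Propagation of Noise}

With noise, all $m$ medians may be slightly wrong. We therefore threshold them
before subtracting them from the residual.

\begin{lemma}[One stage]\label{lm:stage}
In the setting of Lemma \ref{lm:median}, suppose that $s=2n$ for an integer
$n\ge\rho$, and that $2s\le m$. Let
$\lambda\in[\mu^*_{2s},\mu^*_{2s}+\delta]$ and put
\[
v'=v-\Soft_\lambda(\mu),\quad n'=2(\lceil\rho\rceil-1),\quad
\alpha=\lnorm{v_{-n}},\quad\beta=\|v_{-n}\|_1,\quad\nu=\|f\|_2+\sqrt s\,\delta .
\]
Then $\Soft_\lambda(\mu)$ has fewer than $2s$ nonzero entries, and
\begin{align}
\lnorm{v'_{-n'}}&\lesssim\alpha
+\log\frac{es}{\rho}\,\Big(\frac{\sqrt\rho}{s}\,\beta+\nu\Big),\label{eq:reca}\\
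\|v'_{-n'}\|_1&\lesssim\beta+\sqrt s\,(\alpha+\nu).\label{eq:recb}
\end{align}
\end{lemma}

The logarithm in \eqref{eq:reca} does not multiply $\alpha$. This is the reason
for tracking two norms: a weighted sum of them will grow by only a constant
factor per stage.

\subsection{The Embedding}\label{sec:A}

Assume $36k\le m$. Let $\kappa$ be the power of two in $[2k,4k)$, and let
$\gamma\in[2,\kappa]$ be a power of two, which controls the redundancy. Define
\begin{align}\label{eq:sched}
k_t=\kappa\,4^{-t}\gamma^{1-2^t},\qquad T=\min\{t:k_t\le1\},\qquad
s_t=2k_t,\qquad\rho_t=k_{t+1}/2 .
\end{align}
Then $1\le T\le\lceil\log_2(1+\log_2\kappa)\rceil\lesssim\log\log(16k)$. For
$t<T$, the number $k_t$ is an even integer, $k_{t+1}\le k_t/8$, and
\begin{align}\label{eq:ratios}
\frac{s_t}{\rho_t}=16\,\gamma^{2^t},\qquad
\frac{s_t^2}{\rho_t}=32\,\kappa\gamma\,4^{-t}.
\end{align}
For $t<T$, let $S_t$ be an $(s_t,\rho_t)$-sketch, with $D_t$ repetitions and
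estimator $\Med_t$.

We also need a matrix $G$ with unit columns and $O(k\log(em/k))$ rows such that
\begin{align}\label{eq:rip}
\tfrac56\|v\|_2^2\le\|Gv\|_2^2\le\tfrac76\|v\|_2^2
\qquad\text{for all $9\kappa$-sparse }v .
\end{align}
A normalized random sign matrix has this property with positive probability
\cite[Chapter 9]{fr}. The embedding $A$ is the vertical stack of the blocks
\[
\frac{S_0}{\sqrt{2TD_0}},\quad\ldots,\quad
\frac{S_{T-1}}{\sqrt{2TD_{T-1}}},\quad\frac{G}{\sqrt2}.
\]
Its columns have unit norm. Since
$\Lambda_{s_t}\lesssim\log(em/k)+2^t\log\gamma$, equation \eqref{eq:ratios}
gives
\begin{align}\label{eq:dim}
d\lesssim k\log\frac{em}k
+\sum_{t<T}k\gamma\,4^{-t}\Big(\log\frac{em}k+2^t\log\gamma\Big)
\lesssim k\gamma\Big(\log\frac{em}k+\log\gamma\Big).
\end{align}

\section{Main Results: Depth and Dimension}

Throughout this section, $m\ge2$ and $1\le k\le m$.

\begin{theorem}[Optimal dimension]\label{thm:main}
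There is a matrix $A\in\R^{d\times m}$ with unit columns and
$d\le Ck\log(em/k)$ that has the following property. For every
$\varepsilon\in(0,1/2]$ there is a network $\net$ without biases, of depth at
most $C\log\log(16k)$ and with size and weights at most $(m/\varepsilon)^C$,
such that
\begin{align}\label{eq:main}
\|\net(Az+\zeta)-z\|_2\le
C\Big(\frac{\|z_{-k}\|_1}{\sqrt k}+\|\zeta\|_2\Big)+\varepsilon\|z\|_2
\qquad\text{for all }z\in\R^m,\ \zeta\in\R^d .
\end{align}
\end{theorem}

Replacing $\varepsilon$ by $\varepsilon/\sqrt k$ gives
$\|\net(Az)-z\|_\infty\le\varepsilon$ for all $k$-sparse $z\in[-1,1]^m$, which
is the requirement in \cite{gkp}.

Up to a constant factor, no decoder of any kind satisfies \eqref{eq:main} in
smaller dimension. By the Garnaev--Gluskin bound \cite[Chapter 10]{fr}, if
$d<m$ then $\ker A$ contains some $z\ne0$ with
$\|z\|_2\gtrsim\min\{1,\sqrt{\log(em/d)/d}\}\,\|z\|_1$. Applying
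\eqref{eq:main} to $z$ and $-z$ gives $\|z\|_2\le2C\|z\|_1/\sqrt k$. Once $k$
exceeds an absolute constant, this forces $d\gtrsim k\log(em/d)$, and hence
$d\gtrsim k\log(em/k)$.

\begin{theorem}[Trade-off]\label{thm:trade}
For every integer $L\ge1$ there is a matrix $A$ with unit columns and
\[
d\le C\,k^{1+1/(2^L-1)}\log(em)
\]
that has the following property. For every $\varepsilon\in(0,1/2]$ there is a
network $\net$ without biases, of depth at most $7L+1$ and with size and
weights at most $(m/\varepsilon)^C$, such that for all $z$ and $\zeta$,
\[
\|\net(Az+\zeta)-z\|_2\le\log^C(16k)\,\eta(z,\zeta)+\varepsilon\|z\|_2 .
\]
The constant $C$ does not depend on $L$.
\end{theorem}

The next two results use different embeddings and have constant depth.

\begin{theorem}[Boolean features]\label{thm:bool}
There are a matrix $A\in\{0,\ldots,2m^2\}^{k\times m}$ and a network $\net$ of
depth two, with size and weights at most $m^C$, such that $\net(Az)=z$ for
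every $k$-sparse $z\in\{0,1\}^m$.
\end{theorem}

For $k\le m^{0.99}$, this dimension is optimal up to a constant factor among
constant-depth constructions with polynomial size, weights and entries. Indeed,
such a decoder is $m^c$-Lipschitz in $\ell_\infty$ for some constant $c$, and we
may assume $|A_{rj}|\le m^c$. The points $Az$ are then $m^{-c}$-separated in
$[-km^c,km^c]^d$. Hence $\binom mk\le(2km^{2c}+1)^d$, and $d=\Omega(k)$.

\begin{theorem}[Nonnegative features]\label{thm:nonneg}
There is an integer matrix $A$ with $d\le Ck\log(em/k)$ rows and entries at
most $m^{2k}$ that has the following property. For every
$\varepsilon\in(0,1/2]$ there is a network $\net$ of depth at most $C$ and size
at most $(m/\varepsilon)^C$, whose weights are rationals with at most
$(m/\varepsilon)^C$ bits, such that $\|\net(Az)-z\|_\infty\le\varepsilon$ for
every $k$-sparse $z\in[0,1]^m$.
\end{theorem}

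Theorem \ref{thm:nonneg} relies on high precision, and we claim no useful noise
tolerance for it.

\section{Computational Algorithm}

We now describe the decoder behind Theorems \ref{thm:main} and
\ref{thm:trade}. Rescaling the blocks of $y=Az+\zeta$ gives
\begin{align}\label{eq:blocks}
y^{(t)}=S_tz+\sqrt{D_t}\,f_t,\quad y^G=Gz+f_G,\qquad
\|f_t\|_2\le\sqrt{2T}\|\zeta\|_2,\quad\|f_G\|_2\le\sqrt2\|\zeta\|_2 .
\end{align}
Let $\clip$ denote the entrywise projection onto $[-8,8]$.

\subsection{Pathwise Decoding Scheme}

Phase I follows the decreasing sparsity levels \eqref{eq:sched}, starting each
stage from the previous estimate. It brings the error within a polylogarithmic
factor of the noise level. Phase II halves the excess error at each step, so it
removes this factor in $O(\log\log k)$ steps. Order statistics may be computed
with an error $\delta\ge0$.

\medskip\noindent\fbox{\parbox{0.97\textwidth}{
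\textbf{Algorithm 1.} Set $x\leftarrow0$.

\smallskip
\textbf{Phase I.} For $t=0,\ldots,T-1$:\\
\hspace*{2em}take any $\mu$ with $\|\mu-\Med_t(y^{(t)}-S_tx)\|_\infty\le\delta$;\\
\hspace*{2em}take any $\lambda\in[\mu^*_{2s_t},\mu^*_{2s_t}+\delta]$, and set
$x\leftarrow\clip(x+\Soft_\lambda(\mu))$.

\smallskip
\textbf{Phase II.} Repeat $T'$ times:\\
\hspace*{2em}set $u\leftarrow x+G^\top(y^G-Gx)$;\\
\hspace*{2em}take any $\lambda\in[u^*_{2\kappa},u^*_{2\kappa}+\delta]$, and set
$x\leftarrow\clip(\Soft_\lambda(u))$.

\smallskip
\textbf{Return} $x$.}}

\begin{theorem}\label{thm:alg}
Let $F=\log^{C_0}(16k)$ for a sufficiently large absolute constant $C_0$. If
$\|z\|_\infty\le8$, then every run of Algorithm 1 has the following properties.
\begin{itemize}
\item[(1)] Each iterate has at most $5\kappa$ nonzero entries.
\item[(2)] At the end of Phase I, $\|x-z\|_2\le F(\eta+\sqrt m\,\delta)$.
\item[(3)] If $T'=\lceil\log_2F\rceil$, the output satisfies
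$\|x-z\|_2\le30(\eta+\sqrt m\,\delta)$.
\end{itemize}
\end{theorem}

\subsection{Realization as a Network}

Apart from the order statistics, each operation in Algorithm 1 is affine or is
computed exactly by one hidden layer. An order statistic takes two.

\begin{lemma}[Order statistics]\label{lm:order}
Let $R\ge1\ge\delta>0$ and $1\le j\le n$. There is a network of depth two, with
size and weights $O(nR/\delta)$, whose output on any $x\in[-R,R]^n$ lies in
$[x_{(j)},x_{(j)}+\delta]$. Here $x_{(j)}$ is the $j$-th largest entry of $x$.
\end{lemma}

Theorem \ref{thm:alg} treats these approximation errors as noise. Consequently
a polynomially small $\delta$ suffices, even though the number of stages grows
with $k$.

\section{Conclusions}

Networks of polynomial size can decode sparse superpositions stably, at the
optimal dimension, in $O(\log\log k)$ layers. Constant depth suffices without
noise for Boolean features, and for nonnegative features at high precision.
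These results concern embeddings that we design, and they make no claim about
Gaussian embeddings or about what training finds. For signed features we have
no lower bound on the depth that grows with $k$. Lower bounds of this kind face
known barriers from threshold circuit complexity \cite{vs}, and it remains open
whether constant depth suffices.

\section{Appendix: Proofs}

\subsection{Basic Facts}

\noindent\textbf{(F1)} Every $v\in\R^m$ can be written as
$v=\sum_\ell(v^*_\ell-v^*_{\ell+1})u_\ell$, where $u_\ell\in\{0,\pm1\}^m$ has
exactly $\ell$ nonzero entries. The sums of these coefficients against $1$,
$\sqrt\ell$ and $\ell$ are $\|v\|_\infty$, $\lnorm v$ and $\|v\|_1$,
respectively. In particular, $\sqrt j\,v^*_j\le\|v\|_2\le\lnorm v$.

\medskip\noindent\textbf{(F2)} The weights $\sqrt j-\sqrt{j-1}$ decrease, so
$\lnorm\cdot$ is a norm. They are also at most $j^{-1/2}$. For both
$\lnorm\cdot$ and $\|\cdot\|_1$, the norm of $v_{-s}$ equals the distance from
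$v$ to the $s$-sparse vectors, and it is nondecreasing in each $|v_i|$.

\begin{lemma}\label{lm:basic}
In the setting of Section \ref{sec:A}, let $z^\circ=z-z_{-\kappa}$. Then
\[
\lnorm{z_{-\kappa}}\le\frac{2\|z_{-k}\|_1}{\sqrt k},\qquad
\|y^G-Gz^\circ\|_2\le3\eta,\qquad\|z\|_2\le2\|y\|_1+6\eta .
\]
\end{lemma}

\begin{proof}
Write $\sigma=\|z_{-k}\|_1$. Since $\kappa\ge2k$, we have
$z^*_{\kappa+j}\le\sigma/(k+j)$. Therefore
\[
\lnorm{z_{-\kappa}}\le\sigma\int_0^\infty\frac{dx}{2\sqrt x\,(k+x)}
=\frac{\pi\sigma}{2\sqrt k}.
\]
Split $z_{-\kappa}$ into blocks of $\kappa$ entries in decreasing order of
magnitude. The $\ell_2$ norm of each block after the first is at most
$\kappa^{-1/2}$ times the $\ell_1$ norm of the preceding block. By
\eqref{eq:rip},
\[
\|Gz_{-\kappa}\|_2\le\sqrt{7/6}\,
\big(\|z_{-\kappa}\|_2+\sigma/\sqrt\kappa\big)\le3\sigma/\sqrt k .
\]
With \eqref{eq:blocks}, this proves the second claim. For the third, combine
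$\|z^\circ\|_2\le\sqrt{6/5}\,(\|y^G\|_2+3\eta)$ with
$\|y^G\|_2\le\sqrt2\|y\|_1$ and $\|z_{-\kappa}\|_2\le2\eta$.
\end{proof}

\subsection{Proof of Lemma \ref{lm:sketch}}

\begin{proof}
Choose all $\pi_q(i)$ and $\xi_{q,i}$ independently and uniformly. We show that
each property fails with probability less than $0.1$. We use
$\binom m\ell\le\exp(\ell\log(em/\ell))$ and the fact that $x\log(em/x)$
increases on $(0,m]$.

\medskip\noindent\textbf{Step 1: Repeats.}
Fix sets $I$ and $J$, each of size at most $s$. For each $q$, reveal $\pi_q$
first on $I\setminus J$ and then on $J$, one index at a time. Call
$(q,i)\in[D]\times J$ a \emph{repeat} if $\pi_q(i)$ equals an earlier value of
$\pi_q$. Given everything revealed before it, a pair is a repeat with
probability at most $2s/B=2^{-16}$. A union bound over sets of pairs gives
\begin{align}\label{eq:repeat}
\Pr\big(\text{at least $D|J|/8$ repeats}\big)
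\le2^{D|J|}\,(2^{-16})^{D|J|/8}=2^{-D|J|}.
\end{align}

\noindent\textbf{Step 2: Property (P1).}
Suppose that (P1) fails for $I$. Then some $J$ of size $r=\lceil\rho\rceil$ has
more than $Dr/4$ \emph{colliding} pairs $(q,i)\in[D]\times J$, meaning pairs
with $\pi_q(i)\in\pi_q(I\setminus\{i\})$. Consider a row that holds $c\ge1$
colliding pairs. If an index of $I\setminus J$ touches this row, all $c$ pairs
are repeats. Otherwise at least $\max(c,2)$ indices of $J$ touch it, and all but
the first give repeats. In both cases the row holds at least $c/2$ repeats, so
there are at least $Dr/8$ in total. Since $Dr\ge100s\Lambda_s$, the failure
probability is at most
\[
\binom ms\binom mr2^{-Dr}\le e^{2s\Lambda_s}\,2^{-100s\Lambda_s}<0.1 .
\]

\noindent\textbf{Step 3: Property (P2).}
Take $I=\emptyset$ in Step 1. The number of rows touched by $J$ equals $D|J|$
minus the number of repeats. For $\rho\le j\le s$,
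\[
\log(em/j)\le\Lambda_s+\log(s/\rho)\le(s/\rho)\Lambda_s\le D/100 .
\]
By \eqref{eq:repeat}, the failure probability is at most
$\sum_{j\ge1}(e^{D/100}2^{-D})^j<0.1$.

\medskip\noindent\textbf{Step 4: Property (P3).}
Fix integers $j\in[\rho,s]$ and $\ell\in[m]$. Put $N=\lceil jD/8\rceil$ and
$L_j=\log(es/j)\ge1$. Let $u\in\{0,\pm1\}^m$ have $\ell$ nonzero entries, and
let $w\in\{0,\pm1\}^{D\times B}$ have $N$ nonzero entries. Then
\[
\langle w,Su\rangle=\sum_{q\in[D]}\ \sum_{i\in\supp u}
\xi_{q,i}\,u_i\,w_{q,\pi_q(i)}
\]
is a sum of independent centered variables bounded by $1$, with total variance
$\ell N/B$. By Bernstein's inequality, it exceeds $\sqrt{2\ell Nx/B}+x$ with
probability at most $e^{-x}$.

There are at most $(2em/\ell)^\ell\le\exp(2(\ell+s)\Lambda_s)$ choices of $u$,
and at most $(2eBD/N)^N\le(2^{21}es/j)^N\le\exp(16NL_j)$ choices of $w$. Take
\[
x=4(\ell+s)\Lambda_s+17NL_j .
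\]
The probability that the Bernstein bound is exceeded for some $j,\ell,u,w$ is
then at most $s\sum_{\ell\ge1}e^{-2(\ell+s)}<0.1$.

Suppose that it is never exceeded. Since $N\ge jD/8$,
$D\ge100(s/\rho)\Lambda_s$ and $\rho\le j$,
\[
\frac xN\le\frac{(\ell+s)\rho}{js}+17L_j\le\frac{\ell\rho}{js}+18L_j .
\]
Maximizing over the signs of $w$ on $Q$, we obtain
\[
\frac{\|(Su)_Q\|_1}{N}\le\sqrt{\frac\ell s\cdot\frac xN}+\frac xN
\le2\,\frac\ell s\sqrt{\frac\rho j}+18L_j\Big(1+\sqrt{\frac\ell s}\Big).
\]
For general $g$, apply this bound to each term of the decomposition (F1) and
add the results. This gives (P3).
\end{proof}

\subsection{Proof of Lemma \ref{lm:median}}

\begin{proof}
Take $I\supseteq\supp v^\circ$ with $|I|=s$, and let $\bad$ be the exceptional
set in (P1). Put $u=Sv+\sqrt Df$ and $w=Sg+\sqrt Df$. Whenever
$\pi_q(i)\notin\pi_q(I\setminus\{i\})$, we have
\[
\xi_{q,i}\,u_{q,\pi_q(i)}=v^\circ_i+\xi_{q,i}\,w_{q,\pi_q(i)} .
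\]
Call a row \emph{large} if the corresponding entry of $w$ exceeds
$\tau_j-\delta$ in magnitude. Suppose that $i\notin\bad$ and
$|\mu_i-v^\circ_i|>\tau_j$. Then more than $D/2$ of the values entering the
$i$-th median differ from $v^\circ_i$ by more than $\tau_j-\delta$. At most
$D/4$ of them involve a collision, so $i$ touches more than $D/4$ large rows.

If there were $j$ such indices, then by (P2) they would touch at least
$jD/4-jD/8$ distinct large rows. Let $Q$ consist of $\lceil jD/8\rceil$ of
these rows. By (P3) and the Cauchy--Schwarz inequality,
\[
\tau_j-\delta<\frac{\|w_Q\|_1}{|Q|}
\le\psi_j(g)+\sqrt{\frac D{|Q|}}\,\|f\|_2
\le\psi_j(g)+\frac{3\|f\|_2}{\sqrt j}.
\]
This contradicts the definition of $\tau_j$.
\end{proof}

\subsection{Proof of Lemma \ref{lm:stage}}

\begin{proof}
The sparsity claim follows from $\lambda\ge\mu^*_{2s}$. Put
$r=\lceil\rho\rceil\le n$ and $\omega=\sqrt\rho\,\beta/s+\nu$. We have
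$\|g\|_1\le\beta$ and $\lnorm g\le\alpha$. By (F1), also
$\|g\|_\infty\le(v_{-n})^*_n\le\alpha/\sqrt n$. Since
$\log(es/j)\lesssim(s/j)^{1/4}$ and $\delta\le\nu/\sqrt j$ for $j\le s$,
\begin{align}\label{eq:tau}
\tau_j\lesssim\frac\omega{\sqrt j}+\frac\alpha{(sj)^{1/4}}
\qquad(r\le j\le s).
\end{align}

Apply Lemma \ref{lm:median} with $j=n$. At most $s+(r-1)+(n-1)<2s$ entries of
$\mu$ exceed $\tau_n$ in magnitude. Hence
\begin{align}\label{eq:lambda}
\lambda\le\tau_n+\delta\lesssim(\omega+\alpha)/\sqrt s .
\end{align}

Let $E$ consist of $\bad$ and the $r-1$ indices outside $\bad$ at which
$|\mu_i-v^\circ_i|$ is largest. Then $|E|\le n'$. Let $h$ equal
$v^\circ-\Soft_\lambda(\mu)$ outside $E$ and zero on $E$. This vector has at
most $3s$ nonzero entries, and $|h_i|\le|\mu_i-v^\circ_i|+\lambda$. By Lemma
\ref{lm:median}, the $j$-th largest value of $|\mu_i-v^\circ_i|$ outside $E$ is
at most $\tau_{j'}$, where $j'=\min\{\max(j,r),s\}$. So \eqref{eq:tau} and
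\eqref{eq:lambda} give
\[
h^*_j\lesssim\frac{\omega}{\sqrt{\max(j,r)}}+\frac\alpha{(sj)^{1/4}}
\qquad(1\le j\le3s).
\]
Summing against $j^{-1/2}$ and against $1$, we find
\[
\lnorm h\lesssim\omega\log\frac{es}\rho+\alpha,\qquad
\|h\|_1\lesssim\sqrt s\,(\omega+\alpha)\le\beta+\sqrt s\,(\nu+\alpha).
\]
Finally, $v'-(g+h)$ is supported on $E$. By (F2), each of the two norms of
$v'_{-n'}$ is at most the sum of the corresponding norms of $g$ and $h$. This
proves \eqref{eq:reca} and \eqref{eq:recb}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}

\begin{proof}
\textbf{Part (1).} Clipping does not enlarge the support. In Phase I, the
support has size at most $\sum_{t<T}2s_t\le4\kappa\sum_{t\ge0}8^{-t}\le5\kappa$.
Each iterate produced in Phase II has fewer than $2\kappa$ nonzero entries.

\medskip\noindent\textbf{Part (2).}
Let $x_t$ be the iterate after $t$ stages, and let $v_t=z-x_t$. For $t<T$, put
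$\alpha_t=\lnorm{(v_t)_{-k_t}}$ and $\beta_t=\|(v_t)_{-k_t}\|_1$. Put also
$\alpha_T=\lnorm{v_T}$ and $\beta_T=\|v_T\|_1$.

By \eqref{eq:blocks}, $y^{(t)}-S_tx_t=S_tv_t+\sqrt{D_t}f_t$. So Lemma
\ref{lm:stage} applies at stage $t$ with $n=k_t$ and
\[
\nu\le\bar\nu:=\sqrt{2T}\,\|\zeta\|_2+\sqrt m\,\delta .
\]
If $t+1<T$, then $n'=k_{t+1}-2$. If $t+1=T$, then $\rho_t\le1/2$ and $n'=0$.
Because $\|z\|_\infty\le8$, clipping cannot increase any entry of the residual
in magnitude. Thus (F2), \eqref{eq:reca}, \eqref{eq:recb} and
\eqref{eq:ratios} yield
\[
\alpha_{t+1}\lesssim\alpha_t
+2^t\log\gamma\,\Big(\frac{2^t\beta_t}{\sqrt{\kappa\gamma}}+\bar\nu\Big),
\qquad
\beta_{t+1}\lesssim\beta_t+\sqrt{s_t}\,(\alpha_t+\bar\nu).
\]
Define $\Phi_t=\alpha_t+4^t\beta_t/\sqrt\kappa$. We have
$\log\gamma\le\sqrt\gamma$, and for every integer $t\ge0$,
\[
4^{t+1}\sqrt{s_t/\kappa}=4\sqrt2\cdot2^t\gamma^{(1-2^t)/2}\le8 .
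\]
The two recursions therefore combine to give
\[
\Phi_{t+1}\le C\big(\Phi_t+2^t\,\bar\nu\log\gamma\big).
\]
Lemma \ref{lm:basic} gives $\Phi_0\le3\eta$. By induction and (F1),
\[
\|z-x_T\|_2\le\Phi_T\le C^T(1+\log\gamma)\,(\eta+\sqrt m\,\delta).
\]
The claim follows, since $T\lesssim\log\log(16k)$ and $\gamma\le4k$.

\medskip\noindent\textbf{Part (3).}
Let $z^\circ=z-z_{-\kappa}$, and consider one step $x\mapsto x'$ of Phase II.
We have
\[
u-z^\circ=(\mathrm{Id}-G^\top G)(x-z^\circ)+G^\top(y^G-Gz^\circ).
\]
If $|I|\le3\kappa$, then $|I\cup\supp(x-z^\circ)|\le9\kappa$ by Part (1). So
\eqref{eq:rip} and Lemma \ref{lm:basic} imply
\[
\|(u-z^\circ)_I\|_2\le\chi:=\tfrac16\|x-z^\circ\|_2+4\eta .
\]
At least $\kappa$ of the $2\kappa$ largest entries of $u$ lie outside
$\supp z^\circ$. Hence $u^*_{2\kappa}\le\chi/\sqrt\kappa$. Now take
$I=\supp x'\cup\supp z^\circ$. Since $\|z^\circ\|_\infty\le8$, clipping does not
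increase the distance to $z^\circ$, and so
\[
\|x'-z^\circ\|_2\le\chi+\sqrt{3\kappa}\,\lambda\le3\chi+\sqrt m\,\delta
=\tfrac12\|x-z^\circ\|_2+12\eta+\sqrt m\,\delta .
\]
Recall that $\|z-z^\circ\|_2\le2\eta$. By Part (2), the error after $T'$ steps
is at most
\[
2^{-T'}\big(F(\eta+\sqrt m\,\delta)+2\eta\big)+24\eta+2\sqrt m\,\delta+2\eta
\le30(\eta+\sqrt m\,\delta).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lm:order}}

\begin{proof}
Let $M=\lceil4R/\delta\rceil$ and $\Delta=2R/M\le\delta/2$. For
$a=0,\ldots,M-1$, put $\theta_a=-R+a\Delta$ and
\[
o_a=\ramp\Big(1-j+\sum_{i=1}^n\ramp\Big(1+\frac{x_i-\theta_a}\Delta\Big)\Big)
\in[0,1].
\]
If $\theta_a\le x_{(j)}$, at least $j$ of the inner terms equal $1$, so
$o_a=1$. If $\theta_a\ge x_{(j)}+\Delta$, at most $j-1$ of them are nonzero, so
$o_a=0$. Hence
\[
\frac{x_{(j)}+R}\Delta\le\sum_ao_a\le\frac{x_{(j)}+R}\Delta+2 .
\]
The network outputs $-R+\Delta\sum_ao_a$.
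\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:trade}}

\begin{proof}
If $36k>m$, take $A$ and $\net$ to be the identity. Otherwise use the embedding
of Section \ref{sec:A}, with the following parameters.
\begin{itemize}
\item For Theorem \ref{thm:main}, take $\gamma=2$, $T'=\lceil\log_2F\rceil$ and
$K=30$.
\item For Theorem \ref{thm:trade}, let $\gamma$ be the smallest power of two
with $\gamma\ge\kappa^{1/(2^L-1)}$, and take $T'=0$ and $K=F$. Then
$2\le\gamma\le\min\{\kappa,8k^{1/(2^L-1)}\}$. Also $k_L\le1$, so $T\le L$.
\end{itemize}
In both cases \eqref{eq:dim} gives the stated dimension. Set
$\delta=\varepsilon/(Km\sqrt d)$.

\medskip\noindent\textbf{Step 1: A network for normalized inputs.}
Suppose that $\|y\|_1=1$. Every iterate lies in $[-8,8]^m$, and $D_t\le d\le m^C$.
So all inputs to order statistics in Algorithm 1 are bounded by some $R\le m^C$.
A stage of Phase I takes seven hidden layers: two for the medians, one for the
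absolute values, two for $\lambda$, one for $\Soft_\lambda$ and one for $\clip$.
A step of Phase II takes five. Values needed later are carried forward as
$u=u_+-(-u)_+$. By Lemma \ref{lm:order}, we obtain a network $\net_0$ of depth
at most $7T+5T'$, with size and weights at most $(m/\varepsilon)^C$, that
performs a valid run of Algorithm 1 whenever $\|y\|_1=1$.

\medskip\noindent\textbf{Step 2: Its error.}
Let $y=Az+\zeta$ with $\|y\|_1=1$. If $\eta\le1$, then $\|z\|_\infty\le8$ by
Lemma \ref{lm:basic}, and Theorem \ref{thm:alg} gives
$\|\net_0(y)-z\|_2\le K(\eta+\sqrt m\,\delta)$.

In particular, this applies to the representation $y=A\cdot0+y$, whose noise
level is $\|y\|_2\le1$. Thus $\|\net_0(y)\|_2\le2K$ always holds. If $\eta>1$,
Lemma \ref{lm:basic} now gives $\|\net_0(y)-z\|_2\le2K+2+6\eta\le(2K+8)\eta$.
In either case,
\begin{align}\label{eq:normalized}
\|\net_0(y)-z\|_2\le(2K+8)\eta+K\sqrt m\,\delta .
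\end{align}

\noindent\textbf{Step 3: Arbitrary inputs.}
Define $\net(y)=\|y\|_1\,\net_0(y/\|y\|_1)$ and $\net(0)=0$. This function is
computed by a network without biases that has one more layer. That layer
computes $\|y\|_1=\sum_i\big((y_i)_++(-y_i)_+\big)$, which is carried forward,
and each bias $b$ of $\net_0$ is replaced by $b\|y\|_1$. The depth is at most
$7T+5T'+1$, which is as claimed in both theorems.

Since $\eta$ is positively homogeneous in $(z,\zeta)$, rescaling
\eqref{eq:normalized} gives
\[
\|\net(y)-z\|_2\le(2K+8)\eta+K\sqrt m\,\delta\,\|y\|_1 .
\]
For $y=0$, the same bound follows from Lemma \ref{lm:basic}. As $A$ has unit
columns, $\|y\|_1\le\sqrt d\,(\sqrt m\|z\|_2+\|\zeta\|_2)$. By the choice of
$\delta$, the error is at most $(2K+9)\eta+\varepsilon\|z\|_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bool}}

\begin{proof}
Choose a prime $p$ with $m^2<p\le2m^2$. For $r\in[k]$ and $j\in[m]$, let
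$A_{rj}\in\{0,\ldots,p-1\}$ be the residue of $j^r$. Let $I=\supp z$ and
$y=Az$, so that $y_r\equiv\sum_{j\in I}j^r\pmod p$. In $\F_p[X]$, define
\[
P(X)=\prod_{j\in I}(1-jX),\qquad g(X)=-\sum_{r=1}^k\frac{y_r}rX^r,\qquad
E(X)=\sum_{n=0}^k\frac{X^n}{n!}.
\]
Both $H=P$ and $H=E\circ g$ have constant term $1$ and satisfy
$H'\equiv g'H\pmod{X^k}$. For $P$, this follows by expanding
$P'/P=-\sum_{j\in I}j/(1-jX)$. For $E\circ g$, it follows from $E'=E-X^k/k!$
and $X\mid g$. Since $1,\ldots,k$ are invertible in $\F_p$, these conditions
determine the coefficients of $H$ up to degree $k$. As $\deg P\le k$, the
polynomial $P$ is the truncation of $E\circ g$ to degree $k$.

The degree of $E\circ g$ is at most $k^2<p$. Its coefficients are therefore
fixed linear functions of its values at $0,\ldots,k^2$. Truncation and
evaluation are also linear. So there are constants
$c_{i,a},w_{a,r}\in\{0,\ldots,p-1\}$, independent of $z$, such that in $\F_p$
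\[
P(i^{-1})=\sum_{a=0}^{k^2}c_{i,a}\,E(g(a)),\qquad
g(a)=\sum_{r=1}^kw_{a,r}\,y_r .
\]
Moreover, $z_i=1$ if and only if $P(i^{-1})=0$. For an integer $n$, let
$\phi(n)\in\{0,\ldots,p-1\}$ represent $E(n\bmod p)$, and let $\varphi(n)$ be
the indicator that $p$ divides $n$. Then, over the integers,
\[
z_i=\varphi\Big(\sum_{a=0}^{k^2}c_{i,a}\,
\phi\Big(\sum_{r=1}^kw_{a,r}y_r\Big)\Big).
\]
All arguments of $\phi$ and $\varphi$ are integers in $[0,M]$, where
$M=(k^2+1)p^2$. Any function on $\{0,\ldots,M\}$ is the linear combination,
with its values as coefficients, of the linear B-splines
\[
u\mapsto(u-n+1)_+-2(u-n)_++(u-n-1)_+,\qquad n=0,\ldots,M .
\]
Thus $\phi$ and $\varphi$ each take one hidden layer, with $M+3$ units per
evaluation. The total size and all weights are at most $m^C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nonneg}}

We use the following result \cite{hab}. The product of $n$ integers of $n$ bits
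each, and the integer quotient of two $n$-bit integers, are computed by
threshold circuits of constant depth and polynomial size. The same holds for
counting and parity.

\begin{proof}
We may assume that $\varepsilon$ is a power of two.

\medskip\noindent\textbf{Step 1: The embedding.}
Let $M$ be the entrywise absolute value of a $(k,k)$-sketch. It has
$n\lesssim k\log(em/k)$ rows. The embedding records $Mz$ and the moments
\[
Y_r=\sum_{j=1}^mj^rz_j\in[0,U],\qquad0\le r<2k,\qquad U=m^{2k}.
\]
For $\theta>0$, let $J_\theta$ be the set of indices $i$ such that
$(Mz)_b\ge\theta$ in every row $b$ touched by $i$. Since $z\ge0$, this set
contains every $i$ with $z_i\ge\theta$. Fix $I\supseteq\supp z$ with $|I|=k$.
An index in $J_\theta\setminus I$ collides with $I$ in every repetition, so
(P1) gives $|J_\theta|\le2k$.

\medskip\noindent\textbf{Step 2: Interpolation.}
For $i\in J_\theta$, write
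\[
P_i(X)=\prod_{j\in J_\theta\setminus\{i\}}\frac{X-j}{i-j}
=\sum_{r<2k}c_{i,r}X^r .
\]
Then $\sum_rc_{i,r}Y_r=z_i+\sum_{j\notin J_\theta}z_jP_i(j)$. The last sum has
at most $k$ nonzero terms, each of magnitude at most $\theta m^{2k-1}$. For
$i\notin J_\theta$, set $c_{i,r}=0$ and note that $z_i<\theta$. In both cases,
\[
\Big|\sum_rc_{i,r}Y_r-z_i\Big|\le\theta U .
\]
Truncate each $c_{i,r}$ to a binary fraction $\tilde c_{i,r}$ with error at most
$\varepsilon/(8kU)$. If $\theta\le\varepsilon/(4U)$, then
$\sum_r\tilde c_{i,r}Y_r$ is within $\varepsilon/2$ of $z_i$.

\medskip\noindent\textbf{Step 3: Evaluation in constant depth.}
Suppose that the bits $\mathbf 1\{(Mz)_b\ge\theta\}$ are given. One layer of AND
gates computes the indicator of $J_\theta$. Let $W$ be the smallest power of two
above $(m+1)^m$. The coefficients of the numerator of $P_i$ have as their
magnitudes the base-$W$ digits of $\prod_{j\in J_\theta\setminus\{i\}}(W+j)$.
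The denominator has magnitude $\prod_{j\in J_\theta\setminus\{i\}}|i-j|$. All
signs are parities of counts. By the cited result, the signs and binary digits
of all $\tilde c_{i,r}$ are computed by a threshold circuit of constant depth
and size at most $(m/\varepsilon)^C$.

On Boolean inputs, a threshold gate with integer weights equals the ramp of an
affine function. For a bit $o$ and $Y\in[0,U]$, we have exactly
$oY=(Y-U(1-o))_+$. Treating positive and negative coefficients separately, one
further hidden layer therefore computes $\sum_r\tilde c_{i,r}Y_r$. Another
projects the result onto $[0,1]$.

\medskip\noindent\textbf{Step 4: The input bits.}
Feed $\ramp(2(Mz)_b/\theta-1)$ to the circuit. This equals
$\mathbf 1\{(Mz)_b\ge\theta\}$ unless $(Mz)_b\in(\theta/2,\theta)$. Run
$N=2n/\varepsilon$ copies of the network in parallel, with thresholds
$\theta_a=2^{-a}\varepsilon/(4U)$ for $a\in[N]$, and average their outputs. The
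intervals $(\theta_a/2,\theta_a)$ are disjoint, so at most $n$ copies receive an
incorrect input. Such a copy has error at most $1$ in each coordinate, and every
other copy has error at most $\varepsilon/2$. The average has error at most
$\varepsilon/2+n/N=\varepsilon$. The depth is constant, and the size and the bit
lengths of the weights are at most $(m/\varepsilon)^C$.
\end{proof}

\end{document}
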